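# A Short Proof of the Central Limit Theorem for the False Discovery Proportion of Plug-in Procedures

Claude

*Autonomous unpublished manuscript*

## Abstract

A plug-in procedure runs the Benjamini–Hochberg procedure at level $\alpha/\hat\pi_0$, where $\hat\pi_0$ estimates the proportion $\pi_0$ of true nulls among $m$ hypotheses. Neuvial (2010) proved that if $\hat\pi_0$ is asymptotically normal at a non-parametric rate, then so is the False Discovery Proportion (FDP) of the procedure. His proof goes through the limit and the first-order expansion of the rejection threshold.

We give a self-contained, one-page proof that needs neither. As soon as the threshold stays away from zero, the FDP equals $\pi_0$ times the level actually used, up to $O_P(m^{-1/2})$, and the theorem follows from Slutsky's lemma. The argument also removes the concavity and smoothness assumptions on the $p$-value distribution, and the iterated logarithm condition on the rate.

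**Keywords:** Multiple testing, False Discovery Proportion, Benjamini–Hochberg procedure, plug-in procedures, criticality.

## Contents

1. Introduction
2. Background and notation
3. Convergence rate of plug-in procedures
4. Thresholds and kernel estimators

Appendix: proofs

## 1. Introduction

For independent tests, the procedure of Benjamini and Hochberg (1995), or BH95 procedure, run at level $\alpha$ has False Discovery Rate (FDR) $\pi_0\alpha$. Plug-in procedures try to recover the lost factor $\pi_0$ by running it at level $\alpha/\hat\pi_0$ (Benjamini and Hochberg, 2000; Storey, 2002). As the number $m$ of tests grows, three questions arise:

1. a **location problem**: where does the rejection threshold converge?
2. a **fluctuation problem**: how does it vary around its limit?
3. an **error problem**: how is the FDP distributed?

The main theorem of Neuvial (2010, Theorem 21) answers the third question for estimators converging at rate $\sqrt{mh_m}$, with $h_m=o(1/\ln\ln m)$, when the $p$-values have a concave distribution function. The journal version keeps both assumptions (Neuvial, 2013, Theorem 15). We show that the third question can be answered without the first two.

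### 1.1 Proofs based on the asymptotics of the threshold

The proof of Neuvial (2010) treats the three questions in turn. The threshold is shown to converge to a point $\tau^*$, using a local invertibility lemma from Neuvial (2008). The threshold and the proportions of rejections and of false rejections are then linearized at $\tau^*$, using the density $g$ of the $p$-values and the law of the iterated logarithm for the empirical process. Finally, a bivariate Delta method gives the limit law of the FDP. In this last computation $\tau^*$ and $g(\tau^*)$ cancel out.

The related central limit theorems of Neuvial (2008) and Delattre and Roquain (2011, 2016) also linearize the threshold. They rely on its Hadamard differentiability and on a functional limit theorem.

### 1.2 A proof based on a lower bound for the threshold

Our proof makes the cancellation at the start. At the threshold $\hat\tau$, the FDP is exactly the level used times $V(\hat\tau)/(m\hat\tau)$, where $V(t)$ counts the null $p$-values in $[0,t]$. The ratio $V(t)/(mt)$ is within $O_P(m^{-1/2})$ of the *same constant* $\pi_0$ for all $t\ge s>0$, so the position of $\hat\tau$ in $[s,1]$ is irrelevant. That $\hat\tau\ge s$ follows from the weak law of large numbers at the single point $s$. The only outside tools are the inequalities of Chebyshev and Jensen, and Slutsky's lemma.

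The ingredients are known. The formula for the FDP and the backward martingale $V(t)/t$ underlie the proof of FDR control by Storey et al. (2004), who also use uniform convergence away from zero to obtain first-order results. The formula appears in Delattre and Roquain (2016), before the threshold is differentiated, and in Dobriban (2026), together with bounds on the threshold. Ditzhaus and Janssen (2018) study the consistency of the FDP of adaptive procedures through moment formulas. Closest to our argument, Meah et al. (2023, Corollary 9) derive upper confidence bounds for the FDP, valid at data-dependent levels, from uniform bounds on $V$. Our contribution is the observation that a two-sided bound of this type already gives the limit theorem, for an arbitrary estimator.

**Organization of the paper.** Section 2 fixes the model. Section 3 states two lemmas and the theorem, whose complete proof is Appendix A. Section 4 and Appendix B recover the companion results of Neuvial (2010) on thresholds and kernel estimators. They play no part in the proof of the theorem.

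## 2. Background and notation

### 2.1 Model

For $1\le i\le m$, let $Y_i=0$ if the $i$th null hypothesis is true and $Y_i=1$ otherwise. Given these labels, the $p$-values $P_1,\dots,P_m$ are independent and $P_i$ has distribution function $G_{Y_i}$. Here $G_0(t)=t$, and $G_1$ is an arbitrary distribution function on $[0,1]$. We assume that the fraction $\pi_{0,m}$ of true nulls satisfies
$$\pi_{0,m}=\pi_0+O_P(m^{-1/2}).\tag{1}$$
This covers both conventions of Neuvial (2010): independent Bernoulli labels, and $\pi_{0,m}=\pi_0$.

Let $G=\pi_0G_0+(1-\pi_0)G_1$, and put
$$R(t)=\#\{i:P_i\le t\},\qquad V(t)=\#\{i:P_i\le t,\ Y_i=0\},\qquad \widehat{\mathbb G}_m(t)=R(t)/m .$$
Given the labels, $\widehat{\mathbb G}_m(s)$ has mean $\pi_{0,m}s+(1-\pi_{0,m})G_1(s)$ and variance at most $1/m$. By (1) and Chebyshev's inequality,
$$\widehat{\mathbb G}_m(s)\to G(s)\quad\text{in probability, for each fixed } s.\tag{2}$$
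Convergence in distribution is denoted by $\rightsquigarrow$.

### 2.2 Plug-in procedures

Fix $\alpha\in(0,1]$. The estimator $\hat\pi_0$ may be any real random variable, depending on the $p$-values in any way. The BH95($\alpha/\hat\pi_0$) procedure rejects the hypotheses with $P_i\le\hat\tau$, where
$$\hat\tau=\sup\{t\in[0,1]:\ \alpha\,\widehat{\mathbb G}_m(t)\ge\hat\pi_0t\}.\tag{3}$$
Its False Discovery Proportion is $\mathrm{FDP}=V(\hat\tau)/(R(\hat\tau)\vee1)$.

We call $\hat q=\alpha/(\hat\pi_0\vee\alpha)\in(0,1]$ the *effective level*. Then
$$\hat\tau=\sup\{t\in[0,1]:\ t\le\hat q\,\widehat{\mathbb G}_m(t)\}.\tag{4}$$
Indeed, the sets in (3) and (4) coincide if $\hat\pi_0>\alpha$, and both contain $1$ otherwise.

### 2.3 Criticality

The critical value of the BH95 procedure (Chi, 2007) is
$$\alpha^*=\inf_{0<t\le1}\frac{t}{G(t)} .$$
We use nothing about $\alpha^*$ beyond this definition.

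## 3. Convergence rate of plug-in procedures

The first lemma is deterministic, and the second concerns only the null $p$-values. Both are classical, and both are proved in Appendix A.

**Lemma 1 (Crossing identity)** *We have $\hat\tau=\hat q\,\widehat{\mathbb G}_m(\hat\tau)$.*

**Lemma 2 (Null $p$-values away from zero)** *Let $M(t)=\dfrac{V(t)}{mt}-\pi_{0,m}$. For $s\in(0,1]$ and $x>0$,*
$$\mathbb P\Big(\sup_{s\le t\le1}|M(t)|>x\Big)\le\frac1{msx^2}.$$

Lemma 1 will give $\mathrm{FDP}=\hat q\,(\pi_{0,m}+M(\hat\tau))$, and Lemma 2 controls $M(\hat\tau)$ wherever $\hat\tau$ falls in $[s,1]$. This leads to the main result.

**Theorem 3 (Limit law of the FDP)** *Assume that $\hat\pi_0$ converges in probability to a constant $\bar\pi_0>0$, and that $\alpha>\bar\pi_0\alpha^*$.*

1. *We have*
$$\mathrm{FDP}=\pi_0\hat q+O_P(m^{-1/2}).\tag{5}$$

2. *Assume also that $\alpha<\bar\pi_0$ and that $\sqrt{mh_m}\,(\hat\pi_0-\bar\pi_0)\rightsquigarrow Z$, where $h_m\to0$. Then*
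$$\sqrt{mh_m}\Big(\mathrm{FDP}-\frac{\pi_0\alpha}{\bar\pi_0}\Big)\rightsquigarrow-\frac{\pi_0\alpha}{\bar\pi_0^2}\,Z .$$
*In particular, if $Z\sim\mathcal N(0,v(\bar\pi_0))$, the limit law is*
$$\mathcal N\Big(0,\ \Big(\frac{\pi_0\alpha}{\bar\pi_0}\Big)^2\,\frac{v(\bar\pi_0)}{\bar\pi_0^2}\Big).$$

The Gaussian case is Theorem 21 of Neuvial (2010). The limit $\bar\pi_0$ is $\pi_0$ for a consistent estimator, and $g(1)$ for the density estimators studied in that paper. Convergence of $\hat\pi_0$ in probability is part of the setting there, and follows from the assumed limit law whenever $mh_m\to\infty$. Theorem 3 requires neither concavity nor a density, weakens $h_m=o(1/\ln\ln m)$ to $h_m\to0$, and allows any limit law for the estimator.

**Remark 4 (Large levels)** The restriction $\alpha<\bar\pi_0$ is implicit in Neuvial (2010), whose proof uses $\widehat{\mathbb G}_m(\hat\tau)=\hat\pi_0\hat\tau/\alpha$. The journal version assumes $\alpha<\pi_0$ throughout (Neuvial, 2013, Remark 7). The restriction is necessary, and (5) settles the remaining levels as well.

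- If $\alpha>\bar\pi_0$, then $\hat q=1$ with probability tending to one, so $\mathrm{FDP}=\pi_0+O_P(m^{-1/2})$.
- If $\alpha=\bar\pi_0$ and $\alpha^*<1$, then $\hat q-1=-(\hat\pi_0-\bar\pi_0)_+/(\hat\pi_0\vee\bar\pi_0)$, so $\sqrt{mh_m}\,(\mathrm{FDP}-\pi_0)\rightsquigarrow-\pi_0Z_+/\bar\pi_0$.

In both cases the Gaussian conclusion is false when $\pi_0>0$ and $v(\bar\pi_0)>0$.

**Remark 5 (The other assumptions)** The condition $h_m\to0$ cannot be dropped. For $h_m=1$ and $\hat\pi_0\equiv1$ we have $Z=0$, whereas $\sqrt m\,(\mathrm{FDP}-\pi_0\alpha)$ has a non-degenerate limit in the concave model (Neuvial, 2008, Theorem 4.2). On the other hand, the non-null $p$-values enter the proof only through (2), at one point. They may be dependent or differently distributed, provided that (2) still holds.

## 4. Thresholds and kernel estimators

### 4.1 Fluctuations of the threshold

The density of the $p$-values does affect the threshold, the proportion of false rejections $\hat\nu=V(\hat\tau)/m$, and the proportion of rejections $\hat\rho=R(\hat\tau)/m$. Let
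$$\tau^*=\sup\{t\in[0,1]:\alpha G(t)\ge\bar\pi_0t\},\qquad \Delta_m=\hat\pi_0-\bar\pi_0 .$$

**Proposition 6 (Expansion of the threshold)** *Assume that $\Delta_m\to0$ in probability and $\bar\pi_0\alpha^*<\alpha<\bar\pi_0$. Assume that $G_1$ is concave and that $G$ has a derivative $g(\tau^*)$ at $\tau^*$. Then $\alpha g(\tau^*)<\bar\pi_0$, and*
$$\begin{pmatrix}\hat\tau-\tau^*\\ \hat\nu-\pi_0\tau^*\\ \hat\rho-\bar\pi_0\tau^*/\alpha\end{pmatrix}=\frac{\tau^*\Delta_m}{\alpha g(\tau^*)-\bar\pi_0}\begin{pmatrix}1\\ \pi_0\\ g(\tau^*)\end{pmatrix}+\Delta_m\,o_P(1)+O_P(m^{-1/2}).$$

If $h_m\to0$ and $\sqrt{mh_m}\,\Delta_m$ has a non-degenerate Gaussian limit, the last term is absorbed into the previous one. This gives Proposition 20 of Neuvial (2010).

### 4.2 Kernel estimators

Let $K$ be a bounded measurable function that vanishes outside $[-1,0]$ and has integral $1$. Consider
$$\hat\pi_0=\frac1{mh_m}\sum_{i=1}^mK\Big(\frac{P_i-1}{h_m}\Big).$$

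**Corollary 7 (Kernel plug-in procedures)** *Assume that the labels are independent with $\mathbb P(Y_i=0)=\pi_0$, and that $G$ has a density $g$ that is $k\ge1$ times differentiable at $1$, with $\bar\pi_0=g(1)>0$. Assume that $g^{(l)}(1)\int u^lK(u)\,du=0$ for $1\le l<k$. If $mh_m\to\infty$, $mh_m^{2k+1}\to0$ and $\bar\pi_0\alpha^*<\alpha<\bar\pi_0$, then*
$$\sqrt{mh_m}\Big(\mathrm{FDP}-\frac{\pi_0\alpha}{\bar\pi_0}\Big)\rightsquigarrow\mathcal N\Big(0,\ \frac{\pi_0^2\alpha^2}{\bar\pi_0^3}\int K^2\Big).$$

The kernel $K=\mathbf 1_{(-1,0]}$ gives the estimator of Storey (2002) with parameter $1-h_m$, and the variance found in Corollary 22 of Neuvial (2010). For higher order kernels the factor $\int K^2$ has to be retained.

## Appendix: proofs

## Appendix A. Proofs of section 3

**Proof of Lemma 1.** This is the fixed point argument of Tarski (1955). Let $t'=\hat q\,\widehat{\mathbb G}_m(\hat\tau)\in[0,1]$. Every $t$ in the set (4) satisfies $t\le\hat q\,\widehat{\mathbb G}_m(t)\le t'$, so $\hat\tau\le t'$. By monotonicity, $t'\le\hat q\,\widehat{\mathbb G}_m(t')$. Hence $t'$ belongs to that set, and $t'\le\hat\tau$. ∎

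**Proof of Lemma 2.** This is Kolmogorov's first passage argument, run backwards in $t$. We work conditionally on the labels, and take a grid $1\ge t_1>\dots>t_n=s$.

Given $V(t_1),\dots,V(t_j)$, the null $p$-values that lie in $[0,t_j]$ are independent and uniform on that interval. So $V(s)$ is conditionally binomial with parameters $V(t_j)$ and $s/t_j$, and the conditional mean of $M(s)$ is $M(t_j)$.

Let $A_j$ be the event that $j$ is the first index with $|M(t_j)|>x$. It is determined by $V(t_1),\dots,V(t_j)$, so Jensen's inequality gives
$$x^2\,\mathbb P(A_j)\le\mathbb E[M(t_j)^2\mathbf 1_{A_j}]\le\mathbb E[M(s)^2\mathbf 1_{A_j}].$$
The $A_j$ are disjoint, and $V(s)$ is binomial with parameters $m\pi_{0,m}$ and $s$. Summing over $j$,
$$x^2\,\mathbb P\Big(\max_j|M(t_j)|>x\Big)\le\mathbb E[M(s)^2]=\frac{\pi_{0,m}(1-s)}{ms}\le\frac1{ms}.$$
To conclude, let the grid increase to $\{s\}\cup(\mathbb Q\cap[s,1])$ and use the right-continuity of $M$. ∎

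**Proof of Theorem 3.**

1. Since $\alpha>\bar\pi_0\alpha^*$, there is $s\in(0,1]$ with $\alpha G(s)>\bar\pi_0s$. By (2), $\alpha\widehat{\mathbb G}_m(s)-\hat\pi_0s$ converges in probability to a positive constant. Hence $\mathbb P(\hat\tau\ge s)\to1$, by (3).

   On the event $\{\hat\tau\ge s\}$, Lemma 1 gives $R(\hat\tau)=m\hat\tau/\hat q>0$, so
$$\mathrm{FDP}=\hat q\,\frac{V(\hat\tau)}{m\hat\tau}=\hat q\,\big(\pi_{0,m}+M(\hat\tau)\big).$$
   As $\hat q\le1$, on the same event
$$|\mathrm{FDP}-\pi_0\hat q|\le|\pi_{0,m}-\pi_0|+\sup_{s\le t\le1}|M(t)| .$$
   The right-hand side is $O_P(m^{-1/2})$ by (1) and Lemma 2. This proves (5).

2. Since $\alpha<\bar\pi_0$, we have $\hat q=\alpha/\hat\pi_0$ with probability tending to one. On that event, (5) reads
$$\sqrt{mh_m}\Big(\mathrm{FDP}-\frac{\pi_0\alpha}{\bar\pi_0}\Big)=-\frac{\pi_0\alpha}{\hat\pi_0\bar\pi_0}\,\sqrt{mh_m}\,(\hat\pi_0-\bar\pi_0)+O_P\big(\sqrt{h_m}\big).$$
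   As $h_m\to0$, Slutsky's lemma gives the result. ∎

## Appendix B. Proofs of section 4

**Proof of Proposition 6.** Take $s$ as in the proof of Theorem 3. By concavity, $G_1(t)\ge t$ on $[0,1]$. The proof of Lemma 2 applies to
$$M_1(t)=\frac{R(t)-V(t)}{mG_1(t)}-(1-\pi_{0,m}),$$
with $G_1(s)/G_1(t_j)$ in place of $s/t_j$ and with final bound $1/(mG_1(s)x^2)$. Therefore, uniformly over $t\in[s,1]$,
$$\widehat{\mathbb G}_m(t)-G(t)=tM(t)+G_1(t)M_1(t)+(\pi_{0,m}-\pi_0)(t-G_1(t))=O_P(m^{-1/2}).\tag{6}$$

The function $\psi(t)=\alpha G(t)-\bar\pi_0t$ is concave and continuous on $(0,1]$, with $\psi(s)>0>\psi(1)$. Hence $s<\tau^*<1$ and $\psi(\tau^*)=0$. Define the slope $S(t)=\psi(t)/(t-\tau^*)$ for $t\ne\tau^*$, and $S(\tau^*)=\alpha g(\tau^*)-\bar\pi_0$. It is continuous at $\tau^*$ and, by concavity, non-increasing. In particular $S\le S(s)<0$ on $[s,1]$.

With probability tending to one, $\hat\tau\ge s$ and $\hat\pi_0>\alpha$. Then $\alpha\widehat{\mathbb G}_m(\hat\tau)=\hat\pi_0\hat\tau$ by Lemma 1, and (6) yields
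$$S(\hat\tau)\,(\hat\tau-\tau^*)=\psi(\hat\tau)=\Delta_m\hat\tau+O_P(m^{-1/2}).$$
Since $|S(\hat\tau)|\ge|S(s)|$, it follows that $\hat\tau\to\tau^*$, and hence $S(\hat\tau)\to S(\tau^*)$, in probability. Dividing by $S(\hat\tau)$ gives the first coordinate.

For the other two, (1) and Lemma 2 give $\hat\nu=\pi_0\hat\tau+O_P(m^{-1/2})$, and (6) gives $\hat\rho=G(\hat\tau)+O_P(m^{-1/2})$. It remains to note that $G(\hat\tau)=\bar\pi_0\tau^*/\alpha+(g(\tau^*)+o_P(1))(\hat\tau-\tau^*)$. ∎

**Proof of Corollary 7.** Write $h=h_m$, and note that $h\to0$. The $p$-values are independent with density $g$. Taylor's formula at $1$ and the moment conditions give
$$\mathbb E[\hat\pi_0]=\int K(u)\,g(1+hu)\,du=\bar\pi_0+O(h^k),$$
so $\sqrt{mh}\,(\mathbb E[\hat\pi_0]-\bar\pi_0)\to0$. Moreover,
$$mh\operatorname{Var}\hat\pi_0=\int K(u)^2g(1+hu)\,du-h\,(\mathbb E[\hat\pi_0])^2\to\bar\pi_0\int K^2 .$$
The variable $\sqrt{mh}\,(\hat\pi_0-\mathbb E[\hat\pi_0])$ is a sum of independent centered terms, each bounded by $2\|K\|_\infty/\sqrt{mh}\to0$, so Lindeberg's central limit theorem applies. Theorem 3 with $v(\bar\pi_0)=\bar\pi_0\int K^2$ completes the proof. ∎
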